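# BROWN'S COUNT AND THE GROWTH OF THE MAXIMAL ORDER OF ITERATIONS BASED UPON ARBITRARY LINEAR INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Borel measurable iterations without memory, in exact arithmetic, for $N$ equations in $N$ unknowns. Each step may evaluate $m$ adaptively chosen linear functionals of the system, of any kind. We prove that the least $m$ permitting superlinear convergence is exactly $N(N+3)/2$, the number used by Brown's method. If $m=\lfloor\alpha N^2\rfloor$, with $\alpha$ fixed and $2\alpha$ not an integer, the maximal order is within constant factors of $N^{\lfloor2\alpha\rfloor}$. The same results hold for locating a nondegenerate minimum.

**1. Introduction.** Consider a smooth system

$$f_i(x_1,\dots,x_N)=0,\qquad i=1,\dots,N,\tag{1.1}$$

near a root $r$ at which the Jacobian matrix is nonsingular. Consider also the problem

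$$\text{minimize }F(x_1,\dots,x_N)\tag{1.2}$$

near a minimizer $r$ at which the Hessian matrix is positive definite.

A Newton step for (1.1) uses $N^2+N$ scalar quantities. Brown [5] treated the equations one at a time, each in the light of those before it, and obtained quadratic convergence from $N(N+3)/2$. Brent [3] raised the order by reusing derivatives, and in [2] he discussed how efficient a method for systems can be. Brown's saving comes from a better choice of information, so one may ask whether a still better choice saves more. A method might combine the equations, add values taken at different points, or use integrals and higher derivatives.

In this paper we allow all linear functionals at unit cost. We show that Brown's count cannot be lowered even by one. Beyond that count the maximal order rises in steps: each further $N^2/2$ functionals supply one more factor of $N$. The model is defined in Section 2, and the precise results are in Section 4.

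The closest earlier result is that of Rabin [10], who showed that about $N^2/2$ scalar products with individual rows are needed to solve a linear system exactly. For one equation the question of maximal order goes back to Kung and Traub [9] and, with memory, to Brent, Winograd and Wolfe [4]. Iterations using arbitrary linear information were studied by Traub and Woźniakowski [12]. Castro Marín [6] bounds the order for systems in terms of complete function and Jacobian evaluations, by reduction to one equation. Lower bounds are also known for solving linear systems by matrix-vector products [7], and for the number of rounds in matrix recovery from general linear measurements [8]. These results do not give the dependence on $N$ obtained here.

Our proof shows that every method carries out a hidden triangularization of the Jacobian matrix. Until that triangle has been almost entirely renewed, the order can grow only additively.

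**2. Notation.** Put

$$n=N(N+1)/2,\qquad B=N+n=N(N+3)/2 .$$

A *method of cost* $m$ receives a point $x$ and computes $y_t=L_t(f)$ for $t=1,\dots,m$. Here $L_t$ is a real linear functional which may depend on $x,y_1,\dots,y_{t-1}$. The method returns a point $\varphi(f,x)$ depending only on $x,y_1,\dots,y_m$. We require only that the output, and the restrictions of the $L_t$ to polynomials of each degree, be Borel functions of these data.

The method has *order* $q$ if $|\varphi(f,x)-r|=O(|x-r|^q)$ as $x\to r$, for every problem (1.1). The constant may depend on the problem. The method is *superlinear* if the error is always $o(|x-r|)$. Let $q_N(m)$ be the supremum of the orders of methods of cost $m$.

Define $q_N^*(m)$ in the same way for (1.2), using linear functionals of $F$. A method for (1.1) may be applied to $\nabla F$, so

$$1\le q_N(m)\le q_N^*(m).\tag{2.1}$$

We write $T_x^jg$ for the *$j$-jet* of $g$ at $x$, the vector of its Taylor coefficients of order at most $j$. The singular values of a linear map are completed by zeros so that their number equals the dimension of the target space. Logarithms are natural.

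**3. The Methods of Brown and Brent.** The following result is known [3], [5]. We include a proof for the version with directional derivatives.

THEOREM 3.1. *For integers $a\ge1$ and $b\ge0$ there is a method for (1.1) of cost $a(B+bN)$ and order $(b+2)^a$.*

*Proof.* By composition it suffices to take $a=1$. Put $z_0=x$ and $W_0=\mathbb R^N$. For $i=1,\dots,N$, evaluate at $z_{i-1}$ the function $f_i$ and its derivatives along a basis of $W_{i-1}$. This costs $N-i+2$ and gives the orthogonal projection $u_i$ of $\nabla f_i(z_{i-1})$ on $W_{i-1}$. Set

$$v_i=u_i/|u_i|^2,\qquad z_i=z_{i-1}-f_i(z_{i-1})v_i,\qquad W_i=W_{i-1}\cap u_i^\perp .$$

This sweep costs $B$. Follow it by $b$ sweeps with the same $v_i$, each of cost $N$.

Let $e=|x-r|$. The gradients at $r$ are independent, so by induction $v_i=O(1)$ and $z_i-r=O(e)$. Thus $\nabla f_i(r)\cdot v_i=1+O(e)$, and $\nabla f_i(r)\cdot v_l=O(e)$ for $l>i$.

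In a sweep starting with error $e'=O(e)$, step $i$ reduces $\nabla f_i(r)\cdot(z-r)$ to $O(ee')$, and the later steps change it by $O(ee')$. The sweep therefore ends with error $O(ee')$. Q.E.D.

**4. The Maximal Order.** Our main result is the following.

THEOREM 4.1. *Let $q(m)$ denote either $q_N(m)$ or $q_N^*(m)$.*

(1) *No method of cost $m<B$ is superlinear for (1.1) or (1.2), whereas $q(B)\ge2$.*

(2) *If $\alpha<1$ and $B\le m\le\alpha N^2$, then*

$$2+\Big\lfloor\frac{m-B}{N}\Big\rfloor\le q(m)\le C_\alpha\Big(1+\frac{m-B}{N}\Big).$$

(3) *If $\alpha>0$ and $2\alpha$ is not an integer, then*

$$c_\alpha N^{\lfloor2\alpha\rfloor}\le q(\lfloor\alpha N^2\rfloor)\le C_\alpha N^{\lfloor2\alpha\rfloor}.$$

(4) *As $N\to\infty$, the optimal efficiency satisfies*

$$\sup_{m\ge1}\frac{\log q(m)}m=\frac{2\log N+O(\log\log N)}{N^2}.$$

*The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.*

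The upper bounds do not come from exceptional problems. A *test problem of degree $D$* is a point $r$ together with a polynomial

$$F(x)=\sum_{|\beta|\le D,\ |\beta|\ne1}\tilde c_\beta(x-r)^\beta$$

whose Hessian at $r$ is positive definite. We give these problems Lebesgue measure in the coordinates $(r,\tilde c)$.

THEOREM 4.2. *Let $D\ge2$ and $q\ge1$. Suppose that a method of cost $m$ satisfies*

$$|\varphi(F,x)-r|=o(|x-r|^q)\quad\text{as }x\to r\tag{4.1}$$

*on a set of test problems of degree $D$ having positive measure. Then:*

(a) *$m\ge B$.*

(b) *If $D\ge34$, $m\le B+n/4$, and $N$ exceeds an absolute constant, then*

$$q\le68\big(9+4(m-B)/N\big).$$

(c) *If $0<\theta<1$ and $D\ge30\,\theta^{-1}(12N^2)^m$, then*

$$q\le2\,(200N/\theta^2)^{\lfloor m/((1-\theta)n)\rfloor}.$$

Sections 5–7 prove Theorem 4.2. Throughout them $N,m,D$ and the method are fixed, and unnamed constants may depend on these. Section 8 deduces Theorem 4.1.

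**5. Selection of the Problems.** We need a Bernstein inequality for algebraic functions, of the type studied by Roytwarf and Yomdin [11]. For the standard facts on semialgebraic functions, see [1].

LEMMA 5.1. *Let $\psi(p,\xi)$ be a real semialgebraic function of a parameter vector $p$ and a real variable $\xi$. There is a constant $C$ such that, for each $p$, there is a nonempty set $Z$ of at most $C$ real points outside which $\psi(p,\cdot)$ is differentiable and*

$$|\partial\psi/\partial\xi|\le C|\psi|/\operatorname{dist}(\xi,Z).$$

*Proof.* There is a number $c$, independent of $p$, such that $\psi(p,\cdot)$ has at most $c$ discontinuities and its graph lies in the zero set of a nonzero squarefree polynomial $R(\xi,y)$ of degree at most $c$. Regard $R$ as a polynomial in $y$. Let $Z$ consist of $0$, the discontinuities, and the real parts of the complex zeros of the discriminant and of the highest and lowest nonzero coefficients of $R$.

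For $\xi\notin Z$, the function extends holomorphically to the disc of radius $\rho=\operatorname{dist}(\xi,Z)$ about $\xi$. If it is constant there, nothing remains to prove. Otherwise it has no zero there and takes each value at most $c$ times. The image of $\log\psi$ therefore contains no disc of radius $\pi(c+1)$. By Bloch's theorem this image contains a disc whose radius is an absolute constant times $\rho|\psi'(\xi)/\psi(\xi)|$. Q.E.D.

We now select one problem and one starting point for each small $h>0$.

*Step 1. A random problem.* Take $x^0$, $b$ and $c=(c_\beta)$ to be independent standard normal vectors, and put

$$F(x)=h\,b\cdot(x-x^0)+\sum_{|\beta|\le D,\ |\beta|\ne1}c_\beta(x-x^0)^\beta .$$

Start the method at $x^0$. With probability at least some $p_0>0$, independent of $h$, the following hold uniformly: $b$ and $c$ are bounded, the Hessian is positive definite in a fixed neighborhood of $x^0$, and the minimizer $r$ there satisfies

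$$|r-x^0|=O(h),\qquad |\varphi-r|=o(h^q).\tag{5.1}$$

To see this, note first that the supremum of the error quotient in (4.1) over $0<|x-r|<1/k$ is a Lebesgue measurable function of the test problem, since projections of Borel sets are measurable. By Egorov's theorem, (4.1) is uniform on a compact set $\Omega$ of positive measure. We may take $\Omega$ inside a small closed ball of test problems.

For a problem in that ball, and $b$ in a closed ball not containing $0$, solve $\nabla F(x^0)=hb$ near $r$ and expand $F$ about $x^0$. The map $(r,\tilde c,b)\mapsto(x^0,c,b)$ depends smoothly on $h$ and is the identity at $h=0$. For small $h$ it is injective, has Jacobian determinant at least $1/2$, and has uniformly bounded image. The part of its image coming from $\Omega$ is the required event.

*Step 2. The unobserved directions.* Move the origin to $x^0$. Give the space $P$ of polynomials of degree at most $D$ the Euclidean norm with coordinates $(b,c)$. Thus a polynomial of norm one has linear coefficients at most $h$ in magnitude, and all other coefficients at most one. Put

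$$K_t=\{g\in P:L_1(g)=\dots=L_t(g)=0\},\qquad K_0=P .$$

Choose an orthonormal basis of each $K_t$, as a Borel function of the data which determine $K_t$.

Given $x^0,y_1,\dots,y_t$, the projection of $F$ on $K_t$ is standard normal. This follows by induction on $t$, because orthogonal components of a standard normal vector are independent. The same data determine $K_{t+1}$ if $t<m$, and $\varphi$ if $t=m$.

*Step 3. Variation along lines.* A *direction of stage $t$* is the sum $\gamma$ of a nonempty subset of the basis of $K_t$. Let $r(\sigma)$ be the critical point of $F+\sigma\gamma$ nearest the origin. Put $r(\sigma)=0$ if there is no unique such point. Consider the following functions of $\sigma$:

(i) the components of $r'(\sigma)$, taken as zero where undefined;

(ii) if $t=m$, the components of $r(\sigma)-\varphi$;

(iii) if $t<m$, the singular values of $T^j_{r(\sigma)}$ on $K_{t+1}$, for $j\le D$;

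(iv) if $t<m$, the entries of matrices $U(\sigma)$ and $Q(\sigma)$ such that

$$\nabla g(r(\sigma))=U(\sigma)Q(\sigma)g\qquad(g\in K_{t+1}),$$

where $U$ is orthogonal and the rows of $Q$ are mutually orthogonal.

In (iv), $g$ is written in the chosen basis, and the factorization comes from a semialgebraic choice of singular value decomposition.

All these functions belong to finitely many fixed semialgebraic families. Condition on the data of stage $t$ and on the component of $F$ orthogonal to $\gamma$. The parameters of the families are then fixed, while the coordinate of $F$ along $\gamma$ has a bounded density. The probability that this coordinate lies within $\rho$ of a set $Z$ of Lemma 5.1 is $O(\rho)$.

There is therefore a constant $C$, independent of $h$, such that with probability greater than $1-p_0$ every listed function $\psi$, for every stage and direction, satisfies

$$|\psi'(\sigma)|\le C|\psi(\sigma)|\qquad(|\sigma|\le1/C).\tag{5.2}$$

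In particular $\psi(\sigma)=\psi(0)e^{O(\sigma)}$ on this interval.

For each small $h$, fix an outcome satisfying (5.2) and the conditions of Step 1. After enlarging $C$, the point $r(\sigma)$ is the nondegenerate minimizer near the origin throughout the interval. Hence

$$r'(0)=-A^{-1}\nabla\gamma(r),\qquad A=\nabla^2F(r).\tag{5.3}$$

*Step 4. Passage to the limit.* Let $h$ run through a sequence tending to zero. All objects are now sequences. We take limits along a fixed free ultrafilter, so that every bounded sequence has a limit, and assertions need hold only on a set of that ultrafilter.

Write $a\lesssim b$, or $b\gtrsim a$, if $|a|$ is at most a constant times $b$. Write $a\ll b$, or $b\gg a$, if $a/b\to0$. For $a\ge0$ and $b>0$, exactly one of $a\ll b$ and $a\gtrsim b$ holds. The matrix $\bar A=\lim A$ is positive definite. A sequence in $P$ is called *bounded* if its norms, as defined in Step 2, are bounded.

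For a linear map $T$ on a subspace $K$ of $P$, and a scale $\eta>0$, define

$$[T,K,\eta]=\{\lim Tg/\eta:\ g\in K\text{ bounded},\ Tg\lesssim\eta\}.$$

By the singular value decomposition, this is a real vector space whose dimension is the number of singular values of $T|_K$ which are $\gtrsim\eta$. Interlacing of singular values gives the following rule.

(R) *Replacing $K$ by a subspace of codimension $k$ replaces $[T,K,\eta]$ by a subspace of codimension at most $k$.*

DEFINITION 5.1. Let $Eg=A^{-1}\nabla g(r)$. For $\lambda\ge1$ put

$$V(t,\lambda)=[E,K_t,h^\lambda],\qquad d(t,\lambda)=\dim V(t,\lambda).$$

Let $\varepsilon_t$ be the norm of $E$ on $K_t$. Let $\mu_t^j$ be the least singular value of $T_r^j$ on $K_t$.

Thus $V(t,\lambda)$ consists of the directions in which $r$ is still uncertain by $h^\lambda$ after $t$ evaluations. These spaces increase with $\lambda$. They decrease with $t$, by at most one dimension at a time. Also $V(t,\lambda)=0$ exactly when $\varepsilon_t\ll h^\lambda$.

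The choice of norm and $r\lesssim h$ give

$$\varepsilon_t\lesssim h,\qquad V(0,1)=\mathbb R^N,\qquad \mu_0^j\gtrsim h\quad(j\le D).\tag{5.4}$$

Finally, apply (5.2) to (ii) along the basis vectors of $K_m$. With (5.1) and (5.3) this yields

$$\varepsilon_m\lesssim|r-\varphi|\ll h^q.\tag{5.5}$$

**6. The Hidden Triangularization.** The next lemma expresses the fact that $L_t$ must be chosen before $y_t$ is known.

LEMMA 6.1. *Let $1\le t\le m$, $\lambda\ge1$ and $J\ge0$. Suppose that $g\in K_t$ is bounded, that $\nabla g(r)\ll h^{\lambda+J}$, and that $h^{-J}\nabla^2g(r)\to S$. Then*

$$\bar A^{-1}S\,V(t-1,\lambda)\subset V(t,\lambda+J).$$

*Proof.* Let $\gamma$ be a basis vector of $K_{t-1}$. Differentiating the identity in (iv) at $\sigma=0$ gives

$$-\nabla^2g(r)\,E\gamma=U'U^T\nabla g(r)+UQ'g .$$

By (5.2), $U'$ is bounded, so the first term on the right is $\ll h^{\lambda+J}$. Again by (5.2), each component of $Q'g$ is at most a constant times the length of the corresponding row of $Q$. Since these rows are orthogonal, $Q'g=Qg_1$ for some bounded $g_1\in K_t$. The second term is then $\nabla g_1(r)$.

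By linearity, for every bounded $\gamma\in K_{t-1}$ there is a bounded $g_2\in K_t$ with

$$A^{-1}\nabla^2g(r)\,E\gamma-Eg_2\ll h^{\lambda+J}.$$

Take $\gamma$ with $E\gamma\lesssim h^\lambda$, divide by $h^{\lambda+J}$, and pass to the limit. Q.E.D.

LEMMA 6.2. *If $0\le t\le m$ and $d=d(t,1)$, then $t\ge B-d(d+3)/2$.*

*Proof.* We may assume $t\ge1$. Let $Tg=(Eg/h,\nabla^2g(r))$. For a fixed vector $v$ and a fixed symmetric matrix $S$, the polynomial

$$h\,v\cdot(x-r)+\tfrac12(x-r)^TS(x-r)$$

is bounded. Hence $[T,K_0,1]$ has dimension $B$, and by (R) the space $[T,K_t,1]$ has dimension at least $B-t$. The first components of its elements lie in $V(t,1)$. Its elements of the form $(0,S)$ therefore make up a space of dimension at least $B-t-d$.

For such an $S$, Lemma 6.1 with $\lambda=1$ and $J=0$ shows that $M=\bar A^{-1}S$ maps $V(u-1,1)$ into $V(u,1)$ for each $u\le t$. Thus the range of the power $M^t$ lies in $V(t,1)$. But $M$ is self-adjoint for the inner product defined by $\bar A$, so $M$ and its powers have the same range.

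The self-adjoint maps with range in a given $d$-dimensional space form a space of dimension $d(d+1)/2$. Hence $B-t-d\le d(d+1)/2$. Q.E.D.

REMARK. The bound in Lemma 6.2 is exactly the cost of eliminating $N-d$ variables by Brown's method.

*Proof of Theorem 4.2(a).* By (5.5), $d(m,1)=0$. Apply Lemma 6.2. Q.E.D.

We next limit the progress which can be made while part of the Hessian is known only to accuracy $h^J$.

LEMMA 6.3. *Let $0\le s\le t\le m$, $\lambda\ge1$, $J>0$ and $a>0$. Suppose that $\mu_s^1\gtrsim h^\lambda$, and that at most $n-a$ singular values of $T_r^2$ on $K_t$ are $\ll h^J$. Then*

$$\varepsilon_t\gtrsim h^{\lambda+JN(t-s)/a}.$$

*Proof.* The space of $2$-jets has dimension $1+N+n$. Impose on $K_t$ the $N+1$ conditions $g(r)=0$, $\nabla g(r)=0$. By (R), we obtain a space $\mathcal S$ of symmetric matrices, of dimension at least $a$, each of which is $\lim h^{-J}\nabla^2g(r)$ for some bounded $g\in K_t$ with $\nabla g(r)=0$.

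Suppose that $\nu\ge\lambda$ and $V(t,\nu)=0$. We claim that

$$a\le\sum_{u=s+1}^t\big(d(u,\nu+J)-d(u,\nu)\big).\tag{6.1}$$

The hypothesis on $\mu_s^1$ gives $V(s,\nu)=\mathbb R^N$. So $d(u,\nu)$ drops at exactly $N$ indices $u$ with $s<u\le t$. At each of them choose $v_u\in V(u-1,\nu)\setminus V(u,\nu)$. By Lemma 6.1,

$$S\longmapsto\big(\bar A^{-1}Sv_u\bmod V(u,\nu)\big)_u$$

maps $\mathcal S$ linearly into $\bigoplus_uV(u,\nu+J)/V(u,\nu)$.

If $S$ is in the kernel, then $\bar A^{-1}S$ is strictly triangular in the basis $(v_u)$. It is also similar to a symmetric matrix, so $S=0$. This proves (6.1).

Now put $k=\lfloor N(t-s)/a\rfloor$ and suppose that $\varepsilon_t\ll h^{\lambda+kJ}$. Then (6.1) holds for $\nu=\lambda,\lambda+J,\dots,\lambda+kJ$. Add these inequalities. For each $u$ the terms telescope to at most $N$, so $(k+1)a\le N(t-s)$. This contradicts the choice of $k$. Q.E.D.

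**7. Bounds for the Order.** To use Lemma 6.3 we must show that the derivatives at $r$ cannot be known much more accurately than $r$ itself. The reason is that the same functionals have to serve for many possible positions of $r$.

Given a scale $\eta$, call a point $z\in\mathbb R^N$ *accessible at stage $t$* if $z=\lim(r(\sigma)-r)/\eta$ for some direction of stage $t$ and some sequence $\sigma$ in the interval of (5.2).

LEMMA 7.1. *Let $0\le s<t\le m$, $0<\eta\ll1$, $j\le p$ and $2p\le D$. Suppose that*

(1) *$z_1,\dots,z_k$ are accessible at stage $t-1$;*

(2) *polynomials of degree at most $p$ take arbitrary prescribed $j$-jets at these $k$ points;*

(3) *$\mu_s^{2p}\gtrsim\eta^p$.*

*Then at most $(t-s)/k$ singular values of $T_r^j$ on $K_t$ are $\ll\eta^{2p}$.*

*Proof.* Put $(Xg)(z)=\eta^{-2p}g(r+\eta z)$. Let $G$ be a fixed polynomial of degree at most $p$. The Taylor coefficients at $r$ of $\eta^{2p}G((x-r)/\eta)$ are $\lesssim\eta^p$. By (3), some bounded $g\in K_s$ has the same $2p$-jet. Its remaining Taylor terms contribute $O(\eta)$ to the coefficients of $Xg$, so $Xg\to G$.

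Thus $[X,K_s,1]$ contains all polynomials of degree at most $p$. By (R), those which lie in $[X,K_t,1]$ form a subspace $\mathcal R$ of codimension at most $t-s$ among them.

By (2), the image of $\mathcal R$ in the direct sum of the $k$ jet spaces has codimension at most $t-s$. This image is contained in $\bigoplus_iT^j_{z_i}\mathcal R$. Hence some $T^j_{z_i}\mathcal R$ has codimension at most $(t-s)/k$.

Write $z_i=\lim\zeta$, where $\zeta=(r(\sigma)-r)/\eta$. All but at most $(t-s)/k$ singular values of $T^j_\zeta X$ on $K_t$ are then $\gtrsim1$. The map $T^j_{r(\sigma)}$ is obtained from $T^j_\zeta X$ by multiplying the coordinate of index $\beta$ by $\eta^{2p-|\beta|}\ge\eta^{2p}$. This proves the conclusion at $r(\sigma)$. Inequality (5.2) for the functions (iii) transfers it to $r$. Q.E.D.

COROLLARY 7.1. *Let $0\le s<t\le m$, $w\ge1$, and $p=k(j+1)\le D/2$. If $\varepsilon_{t-1}\gg h^w$ and $\mu_s^{2p}\gtrsim h^{pw}$, then at most $(t-s)/k$ singular values of $T_r^j$ on $K_t$ are $\ll h^{2pw}$.*

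*Proof.* Take $\eta=h^w$. Along some basis vector of $K_{t-1}$, a component of $r'(0)$ has magnitude $\gtrsim\varepsilon_{t-1}$. By (5.2) for (i), that component keeps its sign and its order of magnitude on a fixed interval. Hence $|r(\sigma)-r|$ takes each of the values $\eta,2\eta,\dots,k\eta$. We obtain $k$ distinct accessible points.

To prescribe a jet at $z_i$, choose for each $l\ne i$ an affine function vanishing at $z_l$ but not at $z_i$. Multiply the product of their $(j+1)$st powers by a suitable polynomial of degree at most $j$. The result has degree less than $p$ and zero $j$-jets at the other points. So Lemma 7.1 applies. Q.E.D.

*Proof of Theorem 4.2(b).* Put $i=\lceil\sqrt N\rceil$, and let $s$ be the first index with $d(s,1)<i$. Then $d(s-1,1)=i$ and $d(s,1)<\sqrt N$. By Lemma 6.2,

$$s\ge B-2N.\tag{7.1}$$

Along the basis vectors of $K_{s-1}$, the vectors $r'(0)/h$ are bounded, and their limits span $V(s-1,1)$. Choose independent limits $v_1,\dots,v_i$ among them.

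Take $\eta=h^2$ and $\sigma=h$. By (5.2) for (i), along every direction of stage $s-1$ we have $r(h)-r=hr'(0)+O(h^3)$. Thus all the points

$$z_I=\sum_{l\in I}v_l,\qquad I\subset\{1,\dots,i\},\quad|I|=5,$$

are accessible at stage $s-1$. For large $N$ their number $k=\binom i5$ exceeds $m$.

Use linear coordinates whose first $i$ axes are the $v_l$. The product of the five coordinates indexed by $I$ equals one at $z_I$ and vanishes at all the other points. Its cube, multiplied by a quadratic, prescribes any $2$-jet at $z_I$ and has zero $2$-jets at the others.

We may therefore apply Lemma 7.1 between the stages $0$ and $s$, with $j=2$ and $p=17$, using (5.4). Since $s/k<1$, it gives

$$\mu_s^1\ge\mu_s^2\gtrsim h^{68}.$$

By (7.1), $m-s\le n/4+2N\le n/2$ for large $N$. By (R), Lemma 6.3 applies with $t=m$, $\lambda=J=68$ and $a=n/2$. Comparing its conclusion with (5.5), we get

$$q\le68\Big(1+\frac{2N(m-B+2N)}n\Big)\le68\Big(9+\frac{4(m-B)}N\Big).\qquad\text{Q.E.D.}$$

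*Proof of Theorem 4.2(c).* Put

$$\ell=\lceil(1-\theta)n\rceil\le n,\qquad\Gamma=200N/\theta^2,\qquad H=12N^2,\qquad w_i=2\Gamma^{i-1}.$$

Note that $4(2\ell+1)\le H\le\Gamma^2/2$. We prove by induction the two statements

$$\varepsilon_t\gg h^{w_i}\quad\text{for }t<i\ell,\ t\le m,\tag{7.2}$$

$$\mu_{i\ell}^j\gtrsim h^{Hjw_i}\quad\text{for }1\le j\le D/H^i.\tag{7.3}$$

The first is asserted for $1\le i\le\lfloor m/\ell\rfloor+1$, and the second for $1\le i\le\lfloor m/\ell\rfloor$.

For $t<\ell<B$, Lemma 6.2 gives $d(t,1)>0$. Hence $\varepsilon_t\gtrsim h\gg h^2$, which is (7.2) for $i=1$.

Now let $i\ell\le m$. Assume (7.2) for $i$, and (7.3) for all smaller indices. Put $s=\max(i-2,0)\,\ell$. Then

$$\mu_s^j\gtrsim h^{jw_i/2}\quad\text{for }1\le j\le D/H^{i-1}.\tag{7.4}$$

For $i\le2$ this follows from (5.4). For $i>2$ it follows from (7.3) for $i-2$, since $Hw_{i-2}\le w_i/2$. By (7.2) and (7.4), Corollary 7.1 applies between the stages $s$ and $i\ell$, with $w=w_i$, whenever $2p\le D/H^{i-1}$. We use it twice.

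First take $k=2\ell+1$ and $1\le j\le D/H^i$. Here $2p=2k(j+1)\le Hj$, and $(i\ell-s)/k<1$. No singular value is exceptional, so (7.3) holds for $i$.

Next take $j=2$ and $k=\lceil4/\theta\rceil\le5/\theta$. Here $2p\le30/\theta\le D/H^{i-1}$. Put $J=30w_i/\theta$. At most $2\ell/k\le\theta n/2$ singular values of $T_r^2$ on $K_{i\ell}$ are $\ll h^J$.

Let $i\ell\le t<(i+1)\ell$, with $t\le m$. By (R), the number of such singular values on $K_t$ is at most

$$\theta n/2+\ell-1\le n-\theta n/2 .$$

Apply Lemma 6.3 with $a=\theta n/2$ and $\lambda=w_i$, as (7.4) permits. Since $t-s\le3n$, the exponent in its conclusion is at most

$$w_i+\frac{30w_i}\theta\cdot\frac{6N}\theta=w_i\Big(1+\frac{180N}{\theta^2}\Big)<w_{i+1}.$$

This proves (7.2) for $i+1$ and completes the induction.

Finally take $i=\lfloor m/\ell\rfloor+1$. By (5.5) and (7.2), $h^{w_i}\ll\varepsilon_m\ll h^q$. Hence $q<2\Gamma^{\lfloor m/\ell\rfloor}$, and $\ell\ge(1-\theta)n$ gives the stated bound. Q.E.D.

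**8. Consequences.**

*Proof of Theorem 4.1.* By (2.1), it suffices to prove the lower bounds for $q_N$ and the upper bounds for $q_N^*$. A method of order $q>1$ satisfies (4.1) with every exponent in $[1,q)$, for test problems of every degree. So the bounds of Theorem 4.2 apply to $q_N^*(m)$.

Part (1) follows from Theorems 4.2(a) and 3.1.

The lower bound in (2) is Theorem 3.1 with $a=1$. For large $N$ and $m-B\le n/4$, the upper bound is Theorem 4.2(b). In the remaining cases choose $\theta$ with $\alpha<1-\theta$. Since $m/n\le2\alpha$, Theorem 4.2(c) gives $q_N^*(m)\le400N/\theta^2$. This suffices when $N$ is bounded or $m-B>n/4$.

For (3), put $a=\lfloor2\alpha\rfloor$ and $m=\lfloor\alpha N^2\rfloor$. Choose $\theta$ with $2\alpha/(1-\theta)<a+1$. Theorem 4.2(c) gives the upper bound. If $a\ge1$ and $N$ is large, Theorem 3.1 with

$$b=\lfloor(m/a-B)/N\rfloor=(\alpha/a-1/2)N+O(1)$$

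gives the lower bound, because $\alpha/a>1/2$. If $a=0$ or $N$ is bounded, use $q_N(m)\ge1$.

For (4), costs $m<B$ contribute zero. For $m\ge B$, Theorem 4.2(c) with $\theta=1/\log N$ gives, uniformly in $m$,

$$\frac{\log q_N^*(m)}m\le\frac{\log N+2\log\log N+O(1)}n .$$

The method of Theorem 3.1 with $a=1$ and $b=\lfloor N/\log N\rfloor$ has efficiency at least $(\log N-\log\log N-O(1))/n$. Q.E.D.

Taking $D=2$ and $F(x)=\frac12x^TAx-b^Tx+c$ in Theorem 4.2(a) extends Rabin's bound to arbitrary functionals.

COROLLARY 8.1. *A Borel algorithm using fewer than $N(N+3)/2$ adaptively chosen linear functionals of $(A,b)$ fails to return the exact solution of $Ax=b$ for almost every symmetric positive definite system.*

REMARK. The first $m$ evaluations of an iteration with memory, started from a single point, form a method of cost $m$. Suppose that the resulting error is $O(|x-r|^{c\rho^m})$ as $x\to r$, for infinitely many $m$ and a fixed $c>0$. Then $\log\rho$ is at most the efficiency in Theorem 4.1(4). We make no claim about iterations with memory for which only a rate along individual trajectories is known.

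We have not determined the best constants in parts (2) and (3), nor the growth of the order when $2\alpha$ is an integer greater than one. In particular, part (2) shows that $q_N(B)$ is bounded independently of $N$, but not that it equals $2$.
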